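# Sample Bounds for Geometric Expansion in Decision Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chaubal et al. transfer a decision tree to a new domain by expanding its positive leaves, under a precision constraint that is guaranteed only on the training data. We study how much target data this requires.

First, for trees with $z$ bounded positive leaves and $d$ features, we determine up to absolute constants the worst-case VC dimension of the expansions that move each boundary by at most a fraction $\varepsilon\le 1/2$ of the leaf's width. It depends on the spread of the widths. For unrestricted spread it is $\Theta(z)$ if $d=1$, $\Theta(z\log\log z)$ if $d\in\{2,3\}$, and $\Theta(zd\log z)$ if $d\ge4$.

Second, we split $N$ target points at random into training and holdout sets, and count by how many true positives the holdout set misses the precision target. With fixed parameters, distinct feature values and small enough steps, the greedy heuristic has expected deficit at most $\sqrt N+O(dz)$, for arbitrary labels. In contrast, fix any source tree whose expansions have VC dimension $V\ge1$, and any allowed precision loss $\delta\in(0,1/2]$. For large $N$, every constant-factor approximation algorithm for the expansion problem, including an exact solver, has worst-case expected deficit $\Theta(\sqrt{NV})$.

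**CCS CONCEPTS:** Computing methodologies → Classification and regression trees; Transfer learning.

**KEYWORDS:** Transfer learning, Decision trees, VC dimension, Lower bounds

## 1 INTRODUCTION

Suppose that a decision tree detects faults in one network, and must be moved to another network where few labeled samples exist. Chaubal, Rzepecki, Nicholson, Piao and Sala [3] propose to enlarge the rectangles of its positive leaves, raising recall while keeping precision within a factor $1-\delta$ of its original value. They give a greedy heuristic with no approximation guarantee, and an exact *mixed integer linear program* (MILP). They point out that the precision guarantee need not extend to holdout data.

Since the method is intended for small data, this raises three questions:

1. How many target samples are needed to compete with the best expansion, and does it help that expansions are local?
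2. When does the heuristic keep its precision on holdout data?
3. Can the heuristic be improved to a near-optimal algorithm without harming holdout precision?

**Our Contributions:** In Section 3 we answer the first question with matching bounds on the worst-case VC dimension of the expansions of a fixed tree. Locality helps only through the number of scales among the leaf widths. In particular, the 1% expansions of a *single* tree with $s$ leaves and $\Theta(s)$ features can have VC dimension $\Omega(s^2\log s)$. The class of *all* trees of that size on those features has VC dimension only $O(s\log s)$.

In Section 4 we show that the heuristic, with parameters fixed in advance, does not pay for this capacity. For any step size, its expected precision deficit is a small fraction of $N$ once $N$ is a large multiple of $dz$. For distinct feature values and small steps, the expected deficit is at most $\sqrt N+O(dz)$. The leading term depends on neither the tree nor the dimension.

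In Section 5 we answer the third question negatively. For every source tree whose expansions have VC dimension $V\ge1$, every $\delta\in(0,1/2]$ and all large $N$, an $\alpha$-approximation algorithm has expected deficit $\Omega(\delta\sqrt{NV}/\alpha)$ on some dataset with distinct feature values. This holds regardless of running time.

## 2 PRIOR WORK & LIMITATIONS

Segev et al. [14] transfer trees by changing their thresholds or structure. Statistical guarantees are known for other tree-based transfer models [8, 13]. None of these works treats overlapping expansions of leaves. Trees with $s$ leaves on $d$ real features have VC dimension $O(s\log(sd))$ [10], but an expanded tree need not be a tree of comparable size.

The best general bound that applies to expansions is $O(zd\log z)$, for unions of $z$ arbitrary rectangles [2]. The logarithm in such union bounds is necessary for some abstract classes [7]. The closest work to Section 3 is that of Csikós, Mustafa and Kupavskii [5], who show that it is necessary for geometric classes in dimension $d\ge4$, building on [9, 12]. Our orthant construction is a version of theirs. For $d\le3$, a doubly logarithmic factor is known for $\varepsilon$-nets [1, 12], and we borrow the decomposition of Aronov, Ezra and Sharir [1]. All of these results concern freely placed ranges. In our setting, each rectangle must contain a prescribed leaf and stay close to it, and the leaves are disjoint.

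Section 4 reveals random bits one at a time along an adaptively chosen region. Related ideas appear in Wald's tolerance rectangles [16] and in interactive multiple testing [11]. We combine this with a description-length argument, as in adaptive data analysis [6]. We know of no earlier holdout analysis of the algorithms of [3].

## 3 THE CAPACITY OF GEOMETRIC EXPANSION

Logarithms are base 2, and hidden constants are absolute unless stated otherwise. Trees use splits $x_j<t$, so a *rectangle* is a product of half-open intervals $[l,u)$. Let $\mathcal R_1,\dots,\mathcal R_z$ be the positive leaves of a tree $T$, and let $L=2dz$.

For a bounded rectangle $\mathcal R$, obtain $\mathcal R^\varepsilon$ by moving each boundary outward by $\varepsilon$ times the width of $\mathcal R$ in that feature. For any rectangle, set $\mathcal R^\infty=\mathbb R^d$. An *$\varepsilon$-expansion* of $T$ is a union of rectangles $\mathcal R'_i$ with $\mathcal R_i\subseteq\mathcal R'_i\subseteq\mathcal R_i^\varepsilon$. On bounded leaves, the heuristic of [3] returns an $\varepsilon$-expansion with $\varepsilon=\beta\cdot\mathrm{iter}_{\max}$, where $\beta$ is its relative step size. The MILP corresponds to $\varepsilon=\infty$.

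Let $V_\varepsilon(T)$ be the VC dimension of the family of $\varepsilon$-expansions. The *spread* of $T$ is the largest ratio between the widths of two positive leaves in the same feature. For $z\ge4$, $0<\varepsilon\le1/2$ and $1\le\sigma\le\infty$, define

$$
\lambda=2+\frac{\log\sigma}{\log(1/\varepsilon)},\qquad
\Phi(z,d,\lambda)=\begin{cases}
z & d=1,\\
z\min\{\log\log z,\ \log\lambda\} & d\in\{2,3\},\\
zd\min\{\log z,\ d\log\lambda\} & d\ge4.
\end{cases}
$$

The *trace* of a region on a point set is their intersection. By the Sauer–Shelah lemma, a family of VC dimension $v$ has at most $\sum_{i\le v}\binom mi\le\binom{m+v}{v}$ traces on $m$ points. Rectangles have VC dimension $2d$.

**Intuition.** Capacity beyond the number of boundaries arises when many leaves can reach the same points. Disjoint leaves can do this by approaching from different directions or by having very different widths. The parameter $\lambda$ counts the available scales.

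**Theorem 1.** *If $T$ has at most $z$ positive leaves, all bounded, and spread at most $\sigma$, then $V_\varepsilon(T)=O(\Phi(z,d,\lambda))$. Every tree with at most $z$ positive leaves has $V_\infty(T)=O(\Phi(z,d,\infty))$.*

*Proof.* Unions of $z$ intervals have VC dimension $2z$, so assume $d\ge2$. Let $S$ be a shattered set of $m\ge2$ points.

*Bounding capacity by overlap.* Suppose no point lies in more than $\omega$ of the rectangles $\mathcal R_i^\varepsilon$. Put $m_i=|S\cap\mathcal R_i^\varepsilon|$, so that $\sum_i m_i\le\omega m$. Then

$$
2^m\le\prod_i\binom{m_i+2d}{2d}\le\binom{\omega m+L}{L}\le\big(e(1+\omega m/L)\big)^L .
$$

Hence $m=O(L\log(2\omega))$. Taking $\omega=z$ gives $m=O(zd\log z)$, also for $\varepsilon=\infty$.

*Bounding overlap by spread.* Let $\sigma$ be finite and fix a point $x$. Let $w_j$ be the smallest leaf width in feature $j$, and put

$$
P_j=\{x_j\}\cup\{x_j\pm w_j\varepsilon^{-k}: k\in\mathbb Z,\ 0\le k\le\lambda-2\}.
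$$

Suppose $x\in\mathcal R_i^\varepsilon$, and let $I$ be the side of $\mathcal R_i$ in feature $j$, of width $w$. Then $I$ is within distance $\varepsilon w$ of $x_j$, and one of the offsets $w_j\varepsilon^{-k}$ lies in $(\varepsilon w,w]$. So $I$ meets $P_j$.

Thus $\mathcal R_i$ contains a point of $P_1\times\dots\times P_d$. The leaves are disjoint and $|P_j|\le2\lambda$, so we may take $\omega=(2\lambda)^d$. This gives $m=O(zd^2\log\lambda)$.

It remains to prove $m=O(z\log\log z)$ for $d=3$, which also covers $d=2$.

*Small octants.* We claim that downward octants have at most $9nt^2$ nonempty traces of size at most $t$ on any $n$ points of $\mathbb R^3$. Bounds of this type go back to [4].

Write $p\to p'$ if $p\ge p'$ in at least two coordinates and the smallest octant containing both has at most $t$ points. For fixed $p$ and a fixed pair of coordinates, these octants are nested. So $p$ has at most $3t$ out-neighbors, possibly including itself.

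A trace is determined by three of its points, not necessarily distinct, that maximize the three coordinates. If it has size at most $t$, any two of these are joined by an arrow in some direction. They can therefore be ordered as $p\to p'\to p''$, which proves the claim.

*Three dimensions.* Rectangles have at most $m^6$ nonempty traces on $S$. Let $t=\lceil6\log m\rceil+1$. With probability at least $1/2$, a uniformly random subset of $S$ contains no trace of size greater than $t$. So at least $2^{m-1}$ subsets are unions of at most $z$ traces of size at most $t$.

Replace coordinates by ranks in $\{0,\dots,2^k-1\}$, where $k=\lceil\log m\rceil$. Every integer interval is the union of a suffix of one dyadic interval and a prefix of another, possibly empty. Hence every trace is a union of at most 8 pieces. Each piece is cut from some $S\cap D$, where $D$ is a product of dyadic intervals, by an octant in one of 8 orientations.

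Since $\sum_D|S\cap D|=(k+1)^3m$, the number $F$ of nonempty pieces of size at most $t$ is at most $72t^2(k+1)^3m$. Therefore

$$
2^{m-1}\le\binom{F+8z}{8z}\le\big(e(1+F/(8z))\big)^{8z}.
$$

We already know $m=O(z\log z)$, so $F/z=O(\log^6z)$. Thus $m=O(z\log\log z)$. □

**Theorem 2.** *For all $z\ge4$, $d\ge1$, $0<\varepsilon\le1/2$ and $1\le\sigma\le\infty$, some tree $T$ with at most $z$ positive leaves, all bounded, and spread at most $\sigma$ has $V_\varepsilon(T)=\Omega(\Phi(z,d,\lambda))$.*

*Proof.* We may assume $\sigma$ is finite, as $\Phi$ is constant for large $\sigma$. Our leaves will be distinct cells of a product grid, so they are leaves of a decision tree. Placing copies of a construction far apart along the first feature adds their VC dimensions and preserves the spread.

*A basic example.* Take $z$ distant congruent cubes, with one point just outside the center of each lower face. These $dz$ points are shattered. This settles $d=1$, and every case in which the minimum in $\Phi$ is bounded by a constant.

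*Two dimensions: a grid problem.* For an integer $t\ge1$, put $r=4^{t-1}$ and $b=4rt$. The grid $\{0,\dots,b-1\}^r$ has $z_0=rb^{r-1}$ axis-parallel lines and $m=b^r=4tz_0$ points. Cut each line into $4r=4^t$ blocks of $t$ consecutive points. Choose one block on every line, uniformly and independently, and let $U$ be their union.

Fix a line. One of its unchosen blocks lies in $U$ only if all its $t$ points are covered from other lines. Each point is so covered with probability at most $(r-1)/(4r)<1/4$. These events are independent, because two points of the line share no other line. So the expected number of blocks of this line contained in $U$ is at most $1+4^t4^{-t}=2$.

By Jensen's inequality, the choice on this line has conditional entropy at most 1 given $U$. All the choices together have entropy $2tz_0$. Hence $U$ has entropy at least $(2t-1)z_0\ge m/4$, and takes at least $2^{m/4}$ values. Since $\sum_{i\le m/25}\binom mi\le2^{0.243m}$, the possible unions shatter more than $m/25=4tz_0/25$ points.

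*Two dimensions: the tree.* Put $M=b(2+1/\varepsilon)$. For a string $u$ over $\{0,\dots,b-1\}$, define

$$
x(u)=\sum_{l\le|u|}u_lM^{-l},\qquad J(u)=x(u)+bM^{-|u|-1}\,[1,\,1+1/\varepsilon).
$$

Then $J(u)^\varepsilon=[x(u),x(u)+M^{-|u|})$. The $b$ intervals $J(uc)^\varepsilon$, for digits $c$, tile the part of $J(u)^\varepsilon$ to the left of $J(u)$. In particular, all the intervals $J(u)$ are pairwise disjoint.

Write $\bar c=b-1-c$, and place the grid point $(c_1,\dots,c_r)$ at

$$
\big(x(c_1\cdots c_r),\ x(\bar c_r\cdots\bar c_1)\big).
$$

To the line on which only $c_i$ varies, assign the leaf $\mathcal R=J(c_1\cdots c_{i-1})\times J(\bar c_r\cdots\bar c_{i+1})$. The grid points in $\mathcal R^\varepsilon$ are exactly those of this line. Along the line, the first coordinate increases and the second decreases. Moving the two lower boundaries of $\mathcal R$ can therefore select any block.

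The spread is $M^{r-1}$. As $\log b+2\le4t$ and $2+1/\varepsilon\le\varepsilon^{-2}$, both $\log z_0$ and $\log(M^{r-1})/\log(1/\varepsilon)$ are at most $b\le8^t$. Choose the largest $t$ with $8^t\le\min\{\log z,\lambda-2\}$, and use $\lfloor z/z_0\rfloor$ copies. This gives VC dimension $\Omega(zt)=\Omega(\Phi)$. If no such $t\ge1$ exists, use the basic example. For $d=3$, multiply every leaf by $[0,1)$.

*Higher dimensions: orthants.* We first show, following [5, 9], that for $q\ge2$, unions of $2^r$ upward orthants shatter $(q-1)r2^{r-1}$ points of $(0,1)^{2q}$.

Embed $\{0,1\}^r$ in $(0,1)$ in two orders: as *sources*, with the last bit most significant, and as *destinations*, with the first bit most significant. A *switch* is a triple $(i,u,v)$ with $1\le i\le r$, $u\in\{0,1\}^{i-1}$ and $v\in\{0,1\}^{r-i}$. Its box is the product of the interval of sources ending in $0v$ and the interval of destinations starting with $u1$.

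Given a set $F$ of switches, send each source $a$ to the destination $c=\pi_F(a)$ defined successively by

$$
c_i=a_i\oplus\mathbf 1[(i,c_{<i},a_{>i})\in F].
$$

If the box of $(i,u,v)$ contains a pair $(a,\pi_F(a))$, this equation shows that $(i,u,v)\in F$. Conversely, if $(i,u,v)\in F$, set $a_{\ge i}=0v$ and solve for $a_{i-1},\dots,a_1$ in turn so that $c_{<i}=u$. The resulting pair lies in the box.

In $(0,1)^q$, use coordinate 1 for sources and the others for destinations. For each $j\in\{2,\dots,q\}$ and each switch, form a closed box that imposes the switch's conditions on coordinates $1$ and $j$, and spans all destinations elsewhere. For any $F_2,\dots,F_q$, the $2^r$ points $(a,\pi_{F_2}(a),\dots,\pi_{F_q}(a))$ hit exactly the boxes selected by these sets.

Finally, $\prod_j[l_j,u_j]$ contains $y$ exactly when $(u_j,1-l_j)_j\ge(y_j,1-y_j)_j$. This turns boxes into points and points into orthants, all with coordinates in $(0,1)$.

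*Higher dimensions: the tree.* Let $d\ge4$ and set

$$
q=\max\{2,\lfloor d/4\rfloor\},\qquad \mu=1+\Big\lfloor\frac{\log\sigma}{\log(1+1/\varepsilon)}\Big\rfloor,\qquad a_l=2(1+1/\varepsilon)^{l-1}.
$$

The intervals $[a_l,a_{l+1})$, for $1\le l\le\mu$, have spread at most $\sigma$, and each can be expanded down to 0. Use these intervals in the first $2q$ features. In each remaining feature, use them together with their reflections about $1/2$. This gives $K=\mu^d2^{d-2q}$ disjoint cells.

Let $2^r$ be the largest power of two not exceeding $\min\{z,K\}$, and take $2^r$ cells as leaves. Put the shattered points in the first $2q$ features, with all other coordinates equal to $1/2$. On these points, each leaf can be expanded to act as any of the required orthants.

Using $\lfloor z/2^r\rfloor$ copies, or the basic example if $r=0$, gives VC dimension $\Omega(zd(1+\log\min\{z,K\}))$. Since $\lambda\le2\mu+2\le(2\mu)^2$, and $d-2q\ge d/5$ for $d\ge5$, we have $1+\log K=\Omega(d\log\lambda)$. □

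**Corollary 3.** *Let $z\ge16$ be a power of two and $0<\varepsilon\le1/2$. Some tree on $d=z$ features has at most $4z$ leaves, has congruent cubes as its positive leaves, and satisfies $V_\varepsilon(T)=\Theta(z^2\log z)$.*

*Proof.* Use the last construction with $\mu=1$, choosing $z$ cells that differ in only $\log z$ features. Their bounding rectangle takes $2d$ splits, and separating them takes $2(z-1)$ more. The upper bound is Theorem 1. □

We remark that $V=V_\varepsilon(T)$ limits every transfer method, by the standard argument [2]. Put half of the target distribution inside the positive leaves, and spread the other half uniformly over $V$ shattered points. Label by an expansion that selects a uniformly random subset of those points. Then that expansion is perfect, and $T$ has expected error $1/4$. After $n$ samples, each shattered point is unseen with probability at least $1-n/(2V)$. So any learner has expected error at least $\frac14(1-\frac n{2V})$.

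## 4 HOLDOUT PRECISION OF THE HEURISTIC

Fix any dataset of $N$ points $p$ with labels $y_p\in\{0,1\}$. Independent uniform signs $\xi_p$ assign each point to the training set ($+1$) or the holdout set ($-1$). Write $\mathrm{pr}$ for training precision, and let $\tau=(1-\delta)\mathrm{pr}(T)$, where $0\le\delta\le1$. If $T$ covers no training point, let $\tau=0$. The *deficit* of a classifier with positive region $H$ is

$$
\mathrm{def}(H)=\max\Big\{0,\ \sum_{p\in H,\ \xi_p=-1}(\tau-y_p)\Big\}.
$$

If $H$ flags $k>0$ holdout points, its holdout precision is at least $\tau-\mathrm{def}(H)/k$.

For $c\in\{0,1\}$, let $S_c(H)$ be the sum of the signs of the points in $H$ with label $c$. Put $\mathrm{disc}(H)=\max_c|S_c(H)|$. If $\mathrm{pr}(H)\ge\tau$, the training sum of $\tau-y_p$ over $H$ is nonpositive. Subtracting it from the holdout sum gives

$$
\mathrm{def}(H)\le|(1-\tau)S_1(H)-\tau S_0(H)|\le\mathrm{disc}(H).\tag{1}
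$$

**The Heuristic.** Algorithm 1 of [3] is applied to each leaf that contains training points and has $\mathrm{pr}(\mathcal R_i)\ge\mathrm{pr}(T)$. It treats the features in turn. For $\mathrm{iter}_{\max}$ rounds, it tries to move each of the feature's two boundaries outward by $\beta$ times the initial width, unless this would leave the range of the training data.

We call the region swept by one move a *slab*. The algorithm collects the uncovered training points in the slab. It commits the move, and credits these points to the leaf, if the leaf's own and credited points then have precision at least $(1-\delta)\mathrm{pr}(\mathcal R_i)$. Otherwise it rolls back. Our proof holds whether or not a failed move is retried.

The output $T^\star$ satisfies $\mathrm{pr}(T^\star)\ge\tau$. This is stated without proof in [3], so we verify it. Suppose leaf $i$ has $n_i$ training points initially and $n'_i$ after crediting. Then $n'_i\ge n_i$, with equality if $\mathrm{pr}(\mathcal R_i)<\mathrm{pr}(T)$. The training sum of $y_p-\tau$ over $T^\star$ is therefore at least

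$$
(1-\delta)\sum_i(\mathrm{pr}(\mathcal R_i)-\mathrm{pr}(T))\,n'_i\ \ge\ (1-\delta)\sum_i(\mathrm{pr}(\mathcal R_i)-\mathrm{pr}(T))\,n_i=0 .
$$

**Theorem 4.** *Fix $T,\delta,\beta$ and $\mathrm{iter}_{\max}$ before the split, and let the order of the leaves depend only on the training points inside them. Then, for every dataset:*

*(i) $\mathbb E\,\mathrm{def}(T^\star)=O\big(\sqrt{NL\log(2+N/L)}\big)$, where $L=2dz$.*

*(ii) If every possible slab contains at most $\kappa$ dataset points, then $\mathbb E\,\mathrm{def}(T^\star)\le\sqrt N+\kappa L+4d$.*

*If the values of each feature are distinct and $\beta$ is small enough, (ii) holds with $\kappa=1$.*

*Proof.* By (1), it suffices to bound $\mathbb E\,\mathrm{disc}(T^\star)$.

An *exploration* is a procedure that knows the dataset and reveals signs one at a time. It chooses the next point, or stops, using only the signs already revealed. If $X$ is its final revealed set, then $S_c(X)$ is a stopped simple random walk, with at most one step for each point of label $c$. Hence

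$$
\mathbb E\big[S_0(X)^2+S_1(X)^2\big]\le N,\qquad \mathbb E\,e^{uS_c(X)}\le e^{u^2N/2}\quad(u\in\mathbb R).\tag{2}
$$

Call a slab *rejected* if its move is tried but never committed. A boundary never moves after trying a rejected slab, so there are at most $L$ such slabs. A slab that is rolled back contains an uncovered training point, since a move that collects nothing passes the test.

*Part (ii).* First find the training ranges. For each feature and each direction, scan the dataset in sorted order, revealing signs until a training point is found. This reveals at most $4d$ signs in expectation. Next reveal all points in the positive leaves. Then run the heuristic, revealing the points of each slab when it is tried.

This is an exploration. Its revealed set $X$ contains every dataset point of $T^\star$. Every other point of $X$ comes from the initial scans or from a rejected slab. By (2) and the Cauchy–Schwarz inequality,

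$$
\mathbb E\,\mathrm{disc}(T^\star)\le\mathbb E\,\mathrm{disc}(X)+\mathbb E|X\setminus T^\star|\le\sqrt N+\kappa L+4d .
$$

*Part (i).* We simulate the heuristic with advice, so that rejected slabs need not be revealed. The advice lists at most $2d$ points that attain the training ranges. For each boundary, it also gives a flag saying whether the boundary has a rejected slab, and a *quota* equal to the number of dataset points newly covered by its moves. The quotas sum to at most $N$. So the number of advice strings is at most

$$
A=2^L\binom{N+L}{L}^2 .
$$

Given any advice string, reveal the points in the positive leaves and run the heuristic with the advised ranges. If a flagged boundary has met its quota and tries a slab containing an uncovered dataset point, roll back without revealing anything. In every other case, reveal the slab and apply the usual test. For each fixed string, this is an exploration.

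With the correct advice, the slabs rolled back unseen are exactly the rejected slabs. The simulation then follows the true run, and reveals exactly the dataset points of $T^\star$. Thus $\mathrm{disc}(T^\star)$ is at most the maximum of $4A$ variables $\pm S_c(X)$, each satisfying the exponential bound in (2). The expectation of this maximum is at most $\sqrt{2N\ln(4A)}$, and $\ln(4A)=O(L\log(2+N/L))$. □

We remark that the term $dz$ in (ii) is necessary when $\delta=0$. In the basic example of Theorem 2, label the face points negative and put one positive point in each cube. Add one negative point far below all others in every feature, and perturb to make the values distinct. Each face point becomes a holdout false positive whenever it is held out, while its cube's point and the far point are not. This has probability $1/8$.

## 5 HOLDOUT PRECISION OF NEAR-OPTIMAL EXPANSIONS

**Joint Expansion Problem.** Choose an $\varepsilon$-expansion that enlarges only leaves with $\mathrm{pr}(\mathcal R_i)\ge\mathrm{pr}(T)$. Credit each newly covered training point to one rectangle containing it. Each leaf's own and credited points must have precision at least $(1-\delta)\mathrm{pr}(\mathcal R_i)$. Maximize the *gain*, which is the number of newly covered positive training points.

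For $\varepsilon=\infty$, this is the problem solved by the MILP of [3]. With a single leaf, it is their optimal expansion problem. Let OPT be the optimal gain. An *$\alpha$-approximation algorithm* returns a feasible solution with gain at least $\mathrm{OPT}/\alpha$. Every feasible solution $H$ has $\mathrm{pr}(H)\ge\tau$, by the calculation preceding Theorem 4.

**Intuition.** We replace each shattered point by a cluster whose precision is slightly below the target. A constant fraction of the clusters look acceptable in the training set. A near-optimal solution must therefore cover many cluster points, and the missing precision shows up in the holdout set.

**Theorem 5.** *Let $T$ be any tree, with bounded positive leaves if $\varepsilon<\infty$, and suppose $V=V_\varepsilon(T)\ge1$. Let $0<\delta\le1/2$ and $B=z\lceil\log(100z)\rceil$. Let $N$ be large enough that $h=\lfloor(N-B)/V\rfloor\ge(40/\delta)^2$.*

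*There is a dataset of $N$ points, with distinct values in each feature, for which the following holds with probability at least $0.99(1-e^{-V/96})$. For every $\alpha\ge1$, every expansion $H$ with $\mathrm{pr}(H)\ge\tau$ and gain at least $\mathrm{OPT}/\alpha$ has*

$$
\mathrm{def}(H)\ \ge\ \frac{\delta V\sqrt h}{768\,\alpha}-(2V+L+B).
$$

*Proof.* Take $V$ shattered points, and fix one $\varepsilon$-expansion for each of their subsets. The points lie outside the positive leaves, since the empty subset is realized. Rectangles are half-open, so slightly increasing a point's coordinates preserves its membership in each of the finitely many rectangles involved.

We can therefore replace each shattered point by a *cluster* of $h$ points with the same memberships. Place each cluster along a short segment in direction $(1,\dots,1)$, so that different segments have disjoint projections on every axis. Put the remaining $N-Vh<B+V$ points in the positive leaves, with at least $\lceil\log(100z)\rceil$ in each, and label them positive. All feature values can be chosen distinct.

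Set $\theta=\delta/(4\sqrt h)$ and $\rho=1-\delta-\theta$. Give the $l$-th point of each cluster the label $\lfloor l\rho\rfloor-\lfloor(l-1)\rho\rfloor$. Write $g_p=1-\delta-y_p$. Every run of $k$ consecutive points in a cluster satisfies

$$
\theta k-1\le\sum_p g_p\le\theta k+1.\tag{3}
$$

With probability at least $0.99$, every positive leaf contains a training point. In that case all these leaves have precision 1, and $\tau=1-\delta$.

*The optimum is large.* Call a cluster *lucky* if its training points have $\sum g_p\le0$ and include at least $h/8$ positives. For one cluster, let $Y=\sum_p\xi_pg_p$. Its variance $v$ is at least $\delta^2h$, and $\mathbb EY^4\le3v^2$. The Paley–Zygmund inequality and symmetry give

$$
\Pr\big[Y\le-\delta\sqrt h/2\big]\ge3/32 .
$$

By (3), the whole cluster has $\sum g_p\le\delta\sqrt h/4+1\le\delta\sqrt h/2$. On the event above, its training sum $(\sum g_p+Y)/2$ is thus nonpositive.

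The cluster has at least $0.4h$ positives. By Chebyshev's inequality, fewer than $h/8$ of them are training points with probability at most $45/h<1/96$. So each cluster is lucky with probability at least $1/12$, independently of the other clusters and of the points in the leaves. By the Chernoff bound, at least $V/24$ clusters are lucky with probability at least $1-e^{-V/96}$.

Assume this event and the event that every positive leaf has a training point. Take the fixed expansion that covers exactly the lucky clusters, and credit each cluster in full to one rectangle containing it. Every leaf then has training sum $\sum g_p\le0$, so the solution is feasible. Hence $\mathrm{OPT}\ge Vh/192$.

*Large gain forces a deficit.* An expansion $H$ as in the theorem covers at least $Vh/(192\alpha)$ cluster points. Split them into maximal runs. A run ends either at the end of its cluster, or where one of the at most $L$ boundary hyperplanes of $H$ separates two consecutive points. Each hyperplane separates at most one such pair in total. So there are at most $V+L$ runs.

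Apply (3) to each run, and note that each point inside a leaf has $g_p\ge-1$. Summing over training and holdout points together gives

$$
\sum_{p\in H}g_p\ \ge\ \frac{\theta Vh}{192\,\alpha}-(V+L)-(B+V).
$$

The training part of this sum is nonpositive, because $\mathrm{pr}(H)\ge1-\delta$. The holdout part is therefore at least the right-hand side, which is the claimed bound. □

This lower bound has the largest possible order. For any family of VC dimension at most $V$ on $N$ points, where $V\ge1$, the expected supremum of $|\sum_{p\in H}\xi_p|$ is $O(\sqrt{NV})$ [15, Section 8.3]. Apply this to each label and use (1). Since $V\sqrt h\sim\sqrt{NV}$ as $N\to\infty$, we obtain the following.

**Corollary 6.** *Fix $T$, $\varepsilon$ and $\delta$ as in Theorem 5, and fix $\alpha\ge1$. For all sufficiently large $N$, every $\alpha$-approximation algorithm for the joint expansion problem has worst-case expected deficit $\Omega(\delta\sqrt{NV}/\alpha)$ and $O(\sqrt{NV})$, over datasets with distinct feature values.*

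For example, take the tree of Corollary 3, $\delta=0.1$ and large $N$. On such datasets, the exact optimum has worst-case expected deficit $\Theta(z\sqrt{N\log z})$. The heuristic, with small steps and the same reach $\varepsilon$, has expected deficit at most $\sqrt N+O(z^2)$.

## 6 CONCLUSION

We determined the worst-case VC dimension of local leaf expansion, and found that it can be nearly the square of the VC dimension of all trees of the same size. With small steps and distinct feature values, the greedy heuristic has a holdout guarantee whose leading term is independent of this capacity. For $0<\delta\le1/2$, any algorithm that matches this guarantee up to a constant has approximation ratio $\Omega(\delta\sqrt V)$.

These are worst-case results about the training problem as posed in [3]. Tightening the precision constraint or using a validation set can avoid the deficit of Theorem 5, but only by giving up approximation of that problem. Theorem 4 does not cover data-driven tuning of $\mathrm{iter}_{\max}$, or the uniform variant used in the experiments of [3]. It remains open whether the logarithm in Theorem 4(i) is needed, and how the bounds change for random forests.
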